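\documentclass[12pt,onecolumn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sat}{\mathrm{sat}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Balancing time-varying demand-supply under edge capacities: admissible load and order of the internal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Load balancing is studied for connected distribution networks with edges of limited capacity, when demand and supply are unmeasured sums of sinusoids of known frequencies. Edge controllers which measure only the difference between two adjacent storage levels are designed, and a necessary and sufficient condition for their global convergence is given. For linear internal models with prescribed frequencies, the largest fraction of the cut capacity that can be guaranteed on all networks is determined exactly. The least order per edge of a linear internal model which guarantees a fraction $\rho<1$ on all networks is shown to be $(1-\rho^2)^{-r/2}$, up to factors that depend only on the frequencies of the demand, where $r\ge1$ is the rank of these frequencies over the rationals. The lower bound extends to nonlinear internal models that are fixed independently of the network and whose output is Lipschitz, in mean square, in the initial state.
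\end{abstract}

\section{Introduction}

The storage levels of a connected flow network can be equalized, in spite of oscillating demand and supply, by edge controllers that contain a copy of the exosystem. This is the main theorem of De Persis \cite[Theorem 1]{DP}, and it presumes that an edge can carry any flow. For edges of limited capacity, \cite{DP} outlines a solution that needs an estimate of the whole exosystem state at every edge, and leaves open the design of the estimators. The purpose of this paper is to solve the constrained problem without estimators and to find out how large the internal model has to be.\\
{\it Main contribution.} As in \cite{DP}, the exosystem is linear and skew symmetric, and each edge measures only the difference of the levels at its ends. We call \emph{load} the largest ratio, over all times and cuts, between the flow that must cross a cut and the capacity of that cut. Balancing requires a load of at most one. Three results are proved, the last two for finite capacities and an exosystem with a nonzero frequency.
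\begin{itemize}
\item Theorem \ref{th1} gives globally Lipschitz edge controllers and an exact condition under which they balance the network from every initial state. With infinite capacities it returns the conclusion of \cite[Theorem 1]{DP}.
\item Theorem \ref{th2} determines the load up to which linear internal models with a given set of frequencies can balance every network. It is the reciprocal of the least $L^1$ norm of a kernel, and our controllers attain it. For a plain copy of the exosystem it equals $\pi/4$ for one sinusoid, and it is asymptotic to $\frac12\sqrt{\pi/r}$ for $r$ rationally independent sinusoids.
\item Theorem \ref{th3} shows that every load $\rho<1$ is reached on all networks by controllers of order $O((1-\rho^2)^{-r/2})$, where $r$ is the rational rank of the frequencies and the constant depends only on the frequencies. Conversely, linear internal models need order at least $\frac16(1-\rho^2)^{-r/2}$ on some network, even if they are chosen edge by edge with full knowledge of the network and of the demand. A similar bound holds for a fixed nonlinear internal model with Lipschitz dependence on its initial state.
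\end{itemize}

{\it Literature review.} The approach of \cite{DP} was extended to incrementally passive nodes and to optimal routing in \cite{BDP}, building on \cite{PM}, without capacity constraints. Constrained flows with constant demand are treated in \cite{WS,TSD}. The closest work with capacities and time-varying demand that we know of is \cite{BDA}. Its feedback controller is centralized, measures the exosystem state and requires a spanning tree of infinite capacity. Outside the network setting, regulation under saturation has been studied with centralized controllers \cite{DI}, with feedforward of known signals \cite{GP}, and with projected integrators for constant references \cite{VLPW}. Discontinuous couplings such as those of \cite{CCR} reject bounded signals with no internal model. They lie outside the class considered here, which consists of time-invariant, locally Lipschitz controllers with bounded state.

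Several ideas are borrowed. That extra harmonics enlarge the range of an over-actuated system is classical for three-phase inverters \cite{HG}, and Valmorbida and Galeani \cite{VG} used it to compute polynomial feedforward inputs numerically. Internal models with extra harmonics appear, for another purpose, in \cite{APM}. Our controller combines the passive internal model of \cite{DP} with a maximal output admissible set \cite{GT} and an anti-windup term of projection type \cite{HDT}. For a plain copy of the exosystem, the constant in Theorem \ref{th2} is the projection constant of a space of trigonometric polynomials \cite{Ru,DGMMM}. The lower bounds are inspired by the duality between flows and embeddings \cite{LLR} and by linearization through averaging \cite{GK}, and they use the random-sign argument of the Orlicz--Paley--Sidon theorem. Exponential lower bounds on the spectrum of kernels of bounded $L^1$ norm are known in harmonic analysis, see \cite{Bo}. To our knowledge, the exact load threshold and the matching bounds on the order of the edge controllers are new.

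Section \ref{sec1} states the problem. The regulators are designed in Section \ref{sec2}, and the load they admit and the order they need are determined in Section \ref{sec3}. Section \ref{sec4} concludes.

\section{Distribution networks with edge capacities}\label{sec1}

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes and $m$ edges, parallel edges being allowed. Each edge is given an orientation, and the incidence matrix $B$ has entry $+1$ at the head and $-1$ at the tail. The network obeys
\begin{equation}\label{plant}
\dot w=Sw,\qquad \dot x=B\,\sat(\lambda)+Pw,\qquad z=B^Tx .
\end{equation}
Here $x\in\R^n$ collects the storage levels, $\lambda\in\R^m$ the commanded flows, and $Pw$ the demand and supply. The $k$th component $\sat_k$ of $\sat$ is the projection on $[-c_k,c_k]$, where $c_k\in(0,\infty]$ is the capacity of edge $k$. The controllers have the form
\begin{equation}\label{gen}
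\dot\eta_k=\phi_k(\eta_k,z_k),\qquad \lambda_k=\psi_k(\eta_k,z_k),\qquad k=1,\dots,m,
\end{equation}
with $\eta_k$ finite dimensional and $\phi_k,\psi_k$ locally Lipschitz. A solution of (\ref{plant}), (\ref{gen}) on $[0,\infty)$ is called \emph{balanced} if $\eta$ is bounded and $z(t)\to0$.

\medskip
\noindent{\bf Load balancing under edge capacities.} The controllers (\ref{gen}) \emph{solve the problem for} a solution $w$ of the exosystem if the closed-loop solution is balanced for every $(x(0),\eta(0))$.
\medskip

Set
\[
\tilde x=x-\one_n\frac{\one_n^Tx}{n},\qquad b=\Big(\frac{\one_n\one_n^T}{n}-I_n\Big)Pw ,
\]
so that
\begin{equation}\label{xt}
\dot{\tilde x}=B\,\sat(\lambda)-b,\qquad z=B^T\tilde x .
\end{equation}
For a nonempty proper subset $U\subset V$, let $b_U=\sum_{i\in U}b_i$, and let $c_U$ be the total capacity of the edges with exactly one end in $U$. The \emph{load} is
\[
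\rho_w=\sup_{t\in\R}\ \max_U\ \frac{|b_U(t)|}{c_U}.
\]
For finite capacities, Gale's theorem \cite{Ga} says that $\rho_w\le\rho$ if and only if for each $t$ there is $g\in\R^m$ with $Bg=b(t)$ and $|g_k|\le\rho c_k$ for all $k$.

All sets of frequencies are symmetric subsets of $\R$. For such a set $\Lambda$, $\cE_\Lambda$ is the space of real trigonometric polynomials $u(t)=\sum_{\alpha\in\Lambda}\hat u(\alpha)e^{i\alpha t}$. The frequencies $\alpha$ and $-\alpha$ are counted separately, so that $\dim\cE_\Lambda=|\Lambda|$. For a bounded continuous function $y$ on $\R$, the mean $\cM y$ is the limit of $\frac1T\int_0^Ty$ along a fixed free ultrafilter on the positive integers $T$. It is linear, positive and invariant under time shifts, and it is the usual mean when $y$ is almost periodic. We write $\langle y,u\rangle=\cM(yu)$, and $\cM_s$ for the mean in the variable $s$.

\section{Design of regulators at the saturated edges}\label{sec2}

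The hypotheses of \cite[Theorem 1]{DP} are kept throughout.

\begin{assumption}\label{a1}
$G$ is connected and $S$ is skew symmetric.
\end{assumption}

Let $\Omega$ be the set of $\omega\in\R$ such that $i\omega$ is an eigenvalue of $S$. Then $b\in\cE_\Omega^n$. A \emph{steady state flow} for $w$ is a continuous function $f:\R\to\R^m$ such that
\begin{equation}\label{ss}
Bf(t)=b(t),\qquad |f_k(t)|\le c_k\qquad\text{for all $t$ and $k$}.
\end{equation}
A \emph{free output} of the $k$th controller is a function $\sat_k(\psi_k(\eta_k(t),0))$, where $\eta_k$ is a solution of $\dot\eta_k=\phi_k(\eta_k,0)$ that is defined and bounded on all of $\R$. The internal model principle takes the following form.

\begin{lemma}\label{l1}
Let Assumption \ref{a1} hold. If (\ref{plant}), (\ref{gen}) has a balanced solution for $w$, then there is a steady state flow for $w$ whose $k$th component is a free output of the $k$th controller, for every $k$. In particular $\rho_w\le1$.
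\end{lemma}

\begin{proof}
The solution $(w,\tilde x,\eta)$ is bounded, and $\tilde x\to0$ by connectivity. Its $\omega$-limit set is therefore compact, invariant and contained in $\{\tilde x=0\}$. Since $e^{St}$ is orthogonal, there are $t_j\to\infty$ with $e^{St_j}\to I$. Hence the $\omega$-limit set contains a point $(w(0),0,\eta^\infty)$. Along the complete solution through this point, (\ref{xt}) reduces to (\ref{ss}). Summing (\ref{ss}) over the nodes of $U$ gives $|b_U|\le c_U$.
\end{proof}

Without capacities, a steady state flow can always be found in $\cE_\Omega^m$. With capacities this is no longer true.

\begin{example}\label{ex1}
Take the triangle of \cite[Example 1]{DP} with unit capacities and $\Omega=\{\pm1\}$:
\[
B=\begin{pmatrix}-1&0&1\\1&-1&0\\0&1&-1\end{pmatrix},\qquad Pw=-Bg,\qquad g_k(t)=a\cos(t+2\pi k/3),\quad a>0.
\]
Then $\rho_w=a\sqrt3/2$, and the solutions of $Bf=b$ are $f=g+\zeta\one_3$ with $\zeta$ a scalar function. Since $\sum_kg_k=0$, we have $\sum_k\cM f_k^2\ge\frac32a^2$. A steady state flow in $\cE_\Omega^3$ thus exists if and only if $a\le1$, that is, $\rho_w\le\sqrt3/2$. On the other hand, $\max_\theta|\cos\theta-\frac16\cos3\theta|=\sqrt3/2$. The third harmonic $\zeta=-\frac a6\cos3t$ of \cite{HG} therefore gives a steady state flow whenever $\rho_w\le1$.
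\end{example}

We accordingly assign to edge $k$ an arbitrary finite set of frequencies $\Lambda_k$. Let $\Phi_k$ be block diagonal, with a block $\left(\begin{smallmatrix}0&\alpha\\-\alpha&0\end{smallmatrix}\right)$ for each positive $\alpha\in\Lambda_k$, and a scalar block $0$ if $0\in\Lambda_k$. Let $H_k$ be the row vector with corresponding blocks $(\sqrt2\ \ 0)$ and $1$. The map $\xi\mapsto H_ke^{\Phi_kt}\xi$ is an isometry of $\R^{|\Lambda_k|}$ onto $(\cE_{\Lambda_k},\langle\cdot,\cdot\rangle)$. The set
\[
C_k=\{\xi:\ |H_ke^{\Phi_kt}\xi|\le c_k\ \text{ for all }t\in\R\}
\]
is closed and convex, and $e^{\Phi_kt}C_k=C_k$. With $\Pi_k$ the Euclidean projection on $C_k$, the proposed controller is
\begin{equation}\label{ctrl}
\begin{array}{rcl}
\dot\eta_k&=&\Phi_k\eta_k-H_k^Tz_k-\big(\eta_k-\Pi_k(\eta_k)\big)\\[1mm]
\lambda_k&=&H_k\Pi_k(\eta_k)-z_k .
\end{array}
\end{equation}
It is globally Lipschitz, has order $|\Lambda_k|$, and depends only on $\Lambda_k$ and $c_k$. For $\Lambda_k=\emptyset$ it is the static law $\lambda_k=-z_k$. We write $u_k=H_k\Pi_k(\eta_k)$ and $d_k=\eta_k-\Pi_k(\eta_k)$, and note that $|u_k|\le c_k$.

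\begin{lemma}\label{l2}
The free outputs of (\ref{ctrl}) are exactly the elements of $\cE_{\Lambda_k}$ bounded in modulus by $c_k$. Let $f_k=H_k\eta_k^w$ be one of them, with $\dot\eta_k^w=\Phi_k\eta_k^w$ and $\eta_k^w\in C_k$. Then the function $W_k=\frac12|\eta_k-\eta_k^w|^2-\frac12|d_k|^2$ satisfies
\begin{equation}\label{diss}
W_k\ge\tfrac12|\Pi_k(\eta_k)-\eta_k^w|^2,\qquad \dot W_k\le-z_k(u_k-f_k).
\end{equation}
If $z_k$ and $W_k$ are bounded on $[0,\infty)$, then so is $\eta_k$.
\end{lemma}

\begin{proof}
The function $\frac12|d_k|^2=\frac12\mathrm{dist}(\eta_k,C_k)^2$ is continuously differentiable with gradient $d_k$. It is invariant under the orthogonal maps $e^{\Phi_kt}$, so $d_k^T\Phi_k\eta_k=0$ and
\begin{equation}\label{dist}
\frac{d}{dt}\tfrac12|d_k|^2=-d_k^T(H_k^Tz_k+d_k).
\end{equation}
If $z_k\equiv0$, then $|d_k(t)|=e^{-t}|d_k(0)|$. The solutions bounded on $\R$ are therefore the functions $e^{\Phi_kt}\xi$ with $\xi\in C_k$, which proves the first claim.

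Let $v_k=\Pi_k(\eta_k)-\eta_k^w$. Since $\eta_k^w\in C_k$, the projection satisfies $v_k^Td_k\ge0$. Hence $W_k=\frac12|v_k|^2+v_k^Td_k\ge\frac12|v_k|^2$. By skew symmetry,
\[
\frac{d}{dt}\tfrac12|\eta_k-\eta_k^w|^2=-(v_k+d_k)^T(H_k^Tz_k+d_k).
\]
Subtracting (\ref{dist}) gives $\dot W_k=-z_kH_kv_k-v_k^Td_k\le-z_k(u_k-f_k)$. Finally, a bound on $W_k$ bounds $v_k$, and a bound on $z_k$ bounds $d_k$ by (\ref{dist}).
\end{proof}

\begin{theorem}\label{th1}
Let Assumption \ref{a1} hold and let $c_k\in(0,\infty]$. The controllers (\ref{ctrl}) solve the problem for $w$ if and only if
\begin{itemize}
\item[(i)] there is a steady state flow $f$ with $f_k\in\cE_{\Lambda_k}$ for all $k$, and
\item[(ii)] no nonempty proper subset $U\subset V$ satisfies $b_U(t)=c_U$ for all $t$.
\end{itemize}
In this case
\[
x(t)-\one_n\Big(\frac{\one_n^Tx(0)}{n}+\int_0^t\frac{\one_n^TPw(s)}{n}\,ds\Big)\longrightarrow0 .
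\]
\end{theorem}

\begin{proof}
Condition (i) is necessary by Lemmas \ref{l1} and \ref{l2}. If $b_U\equiv c_U$, then $\sum_{i\in U}\tilde x_i$ is nonincreasing by (\ref{xt}), and it cannot tend to zero from a negative initial value. Hence (ii) is necessary, whatever the controllers.

Assume now (i) and (ii). Solutions exist for all times because the closed loop is globally Lipschitz. Take $\eta_k^w$ and $W_k$ from Lemma \ref{l2} and let $\mathcal V=\frac12|\tilde x|^2+\sum_kW_k$. By (\ref{xt}), (\ref{ss}) and (\ref{diss}),
\begin{equation}\label{Vdot}
\dot{\mathcal V}\le\sum_{k=1}^m z_k\big(\sat_k(u_k-z_k)-u_k\big).
\end{equation}
Since $|u_k|\le c_k$, each term of the sum is nonpositive, and it vanishes only if $z_k=0$ or $u_k=-c_k\,\sign(z_k)$. Thus $\tilde x$ and the $W_k$ are bounded, and so is $\eta$ by Lemma \ref{l2}.

Consider a complete solution in the $\omega$-limit set of $(w,\eta^w,\tilde x,\eta)$. We keep the same symbols for it, except that its demand term is denoted by $\bar b$. This is a limit of time shifts of $b$. Along this solution $\mathcal V$ is constant and (\ref{Vdot}) holds, so every term in (\ref{Vdot}) vanishes. Hence $z_k=0$ on the edges of infinite capacity, and $z_k\sat_k(\lambda_k)=-c_k|z_k|$ on the others. With $U(a)=\{i:\tilde x_i>a\}$, and since $\one_n^T\bar b=0$,
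\begin{equation}\label{coarea}
\frac{d}{dt}\tfrac12|\tilde x|^2=-\sum_{k:\,z_k\ne0}c_k|z_k|-\tilde x^T\bar b
=-\int_{\min_i\tilde x_i}^{\max_i\tilde x_i}\big(c_{U(a)}+\bar b_{U(a)}\big)\,da .
\end{equation}
Only cuts of finite capacity occur here.

For such a cut, $c_U+b_U$ is nonnegative by (i), and it is not identically zero by (ii) applied to $V\setminus U$. Every time shift of $c_U+\bar b_U$ is nonnegative and has the same mean square as $c_U+b_U$. On the finite-dimensional space $\cE_{\Omega\cup\{0\}}$, the mean square norm is equivalent to the norm $\int_0^\delta|\cdot|\,dt$. Hence for each $\delta>0$ there is $\varepsilon_\delta>0$ such that
\begin{equation}\label{pe}
\int_s^{s+\delta}\big(c_U+\bar b_U(t)\big)\,dt\ge\varepsilon_\delta\qquad\text{for all $s$ and $U$}.
\end{equation}

Suppose that $\tilde x(t_0)\ne0$. By (\ref{coarea}), $|\tilde x(s)|\ge|\tilde x(t_0)|$ for all $s\le t_0$. As $\one_n^T\tilde x=0$, there is $\gamma>0$ such that, for each $s\le t_0$, some nonempty proper subset $U$ satisfies
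\[
\min_{i\in U}\tilde x_i(s)-\max_{i\notin U}\tilde x_i(s)\ge2\gamma .
\]
Since $\dot{\tilde x}$ is bounded, this gap remains at least $\gamma$ on $[s,s+\delta]$, with $\delta>0$ independent of $s$. By (\ref{coarea}) and (\ref{pe}), $\frac12|\tilde x|^2$ decreases by at least $\gamma\varepsilon_\delta$ on each such interval. This contradicts the boundedness of $\tilde x$ as $t\to-\infty$.

Hence $\tilde x=0$ on the $\omega$-limit set, and the original solution satisfies $\tilde x(t)\to0$. The last claim follows from $\one_n^T\dot x=\one_n^TPw$.
\end{proof}

\begin{remark}{\bf (The unconstrained case)}
Let all capacities be infinite, with $\Lambda_k=\Omega$ on a spanning tree and $\Lambda_k=\emptyset$ elsewhere. Then (\ref{ctrl}) is linear, conditions (i) and (ii) hold for every $P$ and $w$, and the convergence result of \cite[Theorem 1]{DP} is recovered. The bounded variables are $\tilde x$ and $\eta$. The level $x$ itself drifts when $\one_n^TPw$ has nonzero mean.
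\end{remark}

\setcounter{example}{0}
\begin{example}
(Cont'd) Condition (ii) holds because each $b_U$ has zero mean. With $\Lambda_k=\{\pm1\}$, the controllers (\ref{ctrl}) solve the problem exactly when $\rho_w\le\sqrt3/2$. With $\Lambda_k=\{\pm1,\pm3\}$, they solve it exactly when $\rho_w\le1$, which by Lemma \ref{l1} is the largest possible range.
\end{example}

\section{Admissible load and order of the internal model}\label{sec3}

In this section the skew symmetric matrix $S\ne0$ is fixed. An \emph{instance} consists of a connected graph, finite capacities, a matrix $P$ and a solution $w$ of the exosystem. The additive group $\Gamma$ generated by $\Omega$ has a basis $\beta_1,\dots,\beta_r$ over $\Z$, where $r\ge1$ is the rank of $\Omega$ over the rationals. The substitution $\theta_j=\beta_jt$ identifies $\cE_\Gamma$ with the real trigonometric polynomials on the torus $\T^r$. By the Kronecker--Weyl theorem, it preserves the supremum norm and turns $\cM$ into integration against the normalized Haar measure.

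For a finite set $\Lambda\supseteq\Omega$, define
\begin{equation}\label{kappa}
\kappa(\Lambda)=\min\big\{\cM|K|:\ K\in\cE_\Lambda,\ \hat K(\omega)=1\text{ for all }\omega\in\Omega\big\}.
\end{equation}
This number does not depend on the network. It exceeds one, because $1=\cM(K\cos\omega t)<\cM|K|$ for any nonzero $\omega\in\Omega$.

\begin{lemma}\label{l3}
Every instance with $\rho_w\le1/\kappa(\Lambda)$ has a steady state flow in $\cE_\Lambda^m$.
\end{lemma}

\begin{proof}
By Gale's theorem, $b(t)$ lies in the polytope $\{Bg:|g_k|\le c_k/\kappa(\Lambda)\text{ for all }k\}$. Triangulate this polytope, choose an admissible $g$ for each vertex and interpolate linearly. This gives a continuous function $g(t)$ with $Bg=b$ and $|g_k|\le c_k/\kappa(\Lambda)$. Let $K$ attain the minimum in (\ref{kappa}) and set
\[
f(t)=\cM_s\big[K(t-s)g(s)\big]=\sum_{\alpha\in\Lambda}\hat K(\alpha)\,\cM_s\big[e^{-i\alpha s}g(s)\big]\,e^{i\alpha t}.
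\]
The first expression shows that $|f_k|\le c_k$. The second shows that $f\in\cE_\Lambda^m$ and that $Bf=\sum_\alpha\hat K(\alpha)\hat b(\alpha)e^{i\alpha t}=b$.
\end{proof}

We will show that this smoothing cannot be improved upon, within the following classes of controllers.

The $k$th controller (\ref{gen}) has a \emph{linear internal model with frequencies in $\Lambda_k$} if each of its free outputs $y$ with $\|y\|_\infty<c_k$ belongs to $\cE_{\Lambda_k}$. The model is \emph{of order $\nu$}, a positive integer, if one can take $|\Lambda_k|\le\nu$. This class contains (\ref{ctrl}). It also contains every linear controller with at most $\nu$ states, with or without anti-windup terms that vanish when the edge is not saturated. In particular it covers all the controllers admitted in the problem formulation of \cite{DP}.

A \emph{nonlinear internal model of order $\nu$ and constant $L$} is a system $\dot\xi=\varphi(\xi)$, $y=\chi(\xi)$ on an invariant subset $Z$ of the unit ball of $\R^\nu$, with $\varphi$ locally Lipschitz and $\chi:Z\to[-1,1]$ continuous, such that the output $y_\xi$ from the initial state $\xi$ satisfies
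\begin{equation}\label{lip}
\cM\big[(y_\xi-y_{\xi'})^2\big]\le L^2|\xi-\xi'|^2\qquad\text{for all }\xi,\xi'\in Z.
\end{equation}
Controllers are \emph{based on} this model if every free output at edge $k$ has the form $c_ky_\xi$. Inequality (\ref{lip}) holds, for instance, when the flow of $\varphi$ is nonexpansive and $\chi$ is $L$-Lipschitz. The controllers (\ref{ctrl}) with $\Lambda_k=\Lambda$ for all $k$ are based on such a model, with $\nu=|\Lambda|$ and $L=1$.

To treat these classes together, let $\cA$ be a nonempty set of continuous functions $\R\to[-1,1]$ that is invariant under time shifts. We say that $\cA$ \emph{carries the load} $\rho>0$ if every instance with $\one_n^TPw\equiv0$ and $\rho_w\le\rho$ has a steady state flow with $f_k/c_k\in\cA$ for all $k$. Let
\[
\cA_\Lambda=\{y\in\cE_\Lambda:\|y\|_\infty\le1\},\qquad \cA_\nu=\bigcup_{|\Lambda|\le\nu}\cA_\Lambda .
\]

\begin{lemma}\label{l4}
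Suppose that for every instance with $\rho_w\le\rho$ there are controllers (\ref{gen}) with a balanced solution.
\begin{itemize}
\item[(a)] If they all have linear internal models with frequencies in $\Lambda$, then $\cA_\Lambda$ carries $\rho$.
\item[(b)] If they all have linear internal models of order $\nu$, then $\cA_\nu$ carries $\rho$.
\item[(c)] If they are all based on one nonlinear internal model, then $\{y_\xi:\xi\in Z\}$ carries $\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (c) follows at once from Lemma \ref{l1}. For (a) and (b), take an instance with $\one_n^TPw\equiv0$ and $\rho_w\le\rho$. Replace each edge $k$ by two edges in series, of capacities $c_k$ and $2c_k$, joined at a new node with no demand. By Gale's theorem the load is still at most $\rho$. Apply Lemma \ref{l1} to the new instance. The two edges in series carry the same flow $f_k$. The first gives $|f_k|\le c_k$. On the second, $f_k$ is then a free output with $\|f_k\|_\infty<2c_k$, so it is a trigonometric polynomial of the required kind. The vector $f$ is a steady state flow for the original instance.
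\end{proof}

For $g,u\in\cE_\Gamma$ put
\[
h(u)=\sup_{y\in\cA}|\langle y,u\rangle|,\qquad (g\star u)(t)=\cM_s\big[g(t+s)u(s)\big].
\]
Then $h$ is a shift invariant seminorm with $h(u)\le\cM|u|$, and $g\star u$ has Fourier coefficients $\hat g(\alpha)\overline{\hat u(\alpha)}$. The next lemma constructs the networks behind all our lower bounds.

\begin{lemma}\label{l5}
Let $\cA$ carry the load $\rho$. If $g_l,u_l\in\cE_\Gamma$ are finitely many functions such that $v=\sum_lg_l\star u_l$ belongs to $\cE_\Omega$, then
\[
\rho\,v(0)\le\Sigma:=\sum_l\|g_l\|_\infty\,h(u_l).
\]
\end{lemma}

\begin{proof}
Choose a finite set $F$ with $\Omega\subseteq F\subset\Gamma$ and $g_l,u_l\in\cE_F$. Let $e_1,\dots,e_D$ be an orthonormal basis of $\cE_F$, and use it to identify $\cE_F$ with $\R^D$. With $\tau_su=u(\cdot+s)$, define a linear map on $\cE_F$ by
\[
Aa=\sum_l\cM_s\big[\langle a,\tau_su_l\rangle\,\tau_sg_l\big].
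\]
Its complexification sends $e^{i\alpha t}$ to $\hat v(\alpha)e^{i\alpha t}$. Hence $A$ has range in $\cE_\Omega$, and its trace is $v(0)$.

Fix $\delta>0$. The mean over $s$ is a limit of convex combinations of values, and both $h$ and $\|\cdot\|_\infty$ are shift invariant. There are thus finitely many pairs $(\gamma_p,a_p)$ in $\cE_F\times\cE_F$ such that
\begin{equation}\label{approx}
\sum_p\|\gamma_p\|_\infty h(a_p)<\Sigma+\delta,\qquad
\Big\|Ae_j-\sum_pa_{pj}\gamma_p\Big\|_\infty<\delta\quad(j=1,\dots,D),
\end{equation}
where $a_{pj}=\langle a_p,e_j\rangle$. The inequalities are strict, so the $a_{pj}$ may be taken rational. Multiplying the $a_p$ and dividing the $\gamma_p$ by a common denominator, we may assume $a_p\in\Z^D$. Pairs with $a_p=0$ or $\gamma_p=0$ are discarded. Let $R\ge1$ be an integer with $\sum_j|a_{pj}|\le R$ for all $p$.

\emph{The graph and the demand.} For an integer $N>2R$, let $Q=\{1,\dots,N\}^D$ and $V=\{1-R,\dots,N+R\}^D$. There is a \emph{short} edge from $\xi$ to $\xi+e_j$ whenever both points lie in $V$. There is a \emph{long} edge from $\xi$ to $\xi+a_p$ for each $\xi\in Q$ and each $p$. This graph is connected. A short edge is \emph{inner} if its tail lies in $\{R+1,\dots,N-R\}^D$. As $N\to\infty$, the number of other short edges is $O(N^{D-1})$.

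Let $f^0$ equal $Ae_j$ on the short edges from $\xi\in Q$ to $\xi+e_j$, and zero on all other edges. Set $b=\rho Bf^0\in\cE_\Omega^n$. Choose $w(0)$ with a nonzero component in every eigenspace of $S$. The entries of $w$ then span $\cE_\Omega$, so there is a matrix $P$ with $Pw=-b$. Since $\one_n^TPw\equiv0$, this $b$ is the function defined in Section \ref{sec1}.

\emph{The capacities.} For each $p$ fix a shortest lattice path from $0$ to $a_p$. For each $p$ and each $\xi\in Q$, add to $f^0$ the circulation of value $\gamma_p$ that follows the long edge from $\xi$ to $\xi+a_p$ and returns along the translate of that path. The result $f^1$ satisfies $Bf^1=Bf^0$.

On a long edge, $f^1$ equals $\gamma_p$. An inner edge in direction $j$ lies on exactly $|a_{pj}|$ translates of the $p$th path, and these cross it in the direction $\sign(a_{pj})$. On such an edge $f^1$ therefore equals $Ae_j-\sum_pa_{pj}\gamma_p$. On the remaining short edges, $|f^1|$ is at most
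\[
C_0=1+\max_j\|Ae_j\|_\infty+R\sum_p\|\gamma_p\|_\infty ,
\]
which does not depend on $N$. Give these three kinds of edges the capacities $\|\gamma_p\|_\infty$, $\delta$ and $C_0$, respectively. By (\ref{approx}), $|f_k^1|\le c_k$ on every edge, and so $\rho_w\le\rho$.

\emph{The inequality.} By hypothesis there is $f$ with $Bf=\rho Bf^0$ and $f_k/c_k\in\cA$. Each node $\xi\in\Z^D$ is itself an element of $\cE_F$. Take the product $\langle\cdot,\xi\rangle$ of the balance equation at node $\xi$, and sum over the nodes. With $\Delta_k$ the head of edge $k$ minus its tail, we obtain
\[
\sum_k\langle f_k,\Delta_k\rangle=\rho\sum_k\langle f_k^0,\Delta_k\rangle=\rho N^D\sum_j\langle Ae_j,e_j\rangle=\rho N^Dv(0).
\]
The left-hand side is at most
\[
\sum_kc_kh(\Delta_k)\le N^D\Big(\Sigma+\delta+\delta\sum_jh(e_j)\Big)+O(N^{D-1}).
\]
Divide by $N^D$, let $N\to\infty$, and then let $\delta\to0$.
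\end{proof}

By duality, a set that carries a load on all networks gives rise to a smoothing kernel like the one in Lemma \ref{l3}.

\begin{lemma}\label{l6}
If $\cA$ carries the load $\rho$, then there is a real measure $\mu$ on $\T^r$, of total variation at most one, such that
\begin{equation}\label{mu}
\hat\mu(\omega)=\rho\quad(\omega\in\Omega),\qquad \|\mu*u\|_{L^1}\le h(u)\quad(u\in\cE_\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\cE_\Gamma$, let $\mathcal N(v)$ be the infimum of $\sum_l\|g_l\|_\infty h(u_l)$ over all finite representations $v=\sum_lg_l\star u_l$. One exists, since $v=v\star\sum_{\alpha\in F}e^{i\alpha t}$ when $F$ is finite and $v\in\cE_F$. Thus $\mathcal N$ is a seminorm. By Lemma \ref{l5} it dominates the functional $v\mapsto\rho v(0)$ on $\cE_\Omega$. The Hahn--Banach theorem extends this functional to a linear functional $\ell$ on $\cE_\Gamma$ with
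\begin{equation}\label{ell}
|\ell(g\star u)|\le\|g\|_\infty h(u)\qquad\text{for all }g,u\in\cE_\Gamma .
\end{equation}
Let $u$ run through the Fej\'er kernels of $\T^r$. Then $h(u)\le1$, and $g\star u\to g$ within a fixed finite-dimensional space. Hence $|\ell(g)|\le\|g\|_\infty$, and $\ell(g)=\int g\,d\mu$ for a real measure $\mu$ of total variation at most one. The values of $\ell$ on $\cE_\Omega$ give $\hat\mu=\rho$ on $\Omega$. Finally, $\ell(g\star u)=\int_{\T^r}g\,(\mu*u)$. Taking the supremum over $\|g\|_\infty\le1$ in (\ref{ell}) gives the inequality in (\ref{mu}).
\end{proof}

\begin{theorem}\label{th2}
Let $S\ne0$ be skew symmetric and let $\Lambda\supseteq\Omega$ be finite.
\begin{itemize}
\item[(a)] The controllers (\ref{ctrl}) with $\Lambda_k=\Lambda$ solve the problem for every instance with $\rho_w\le1/\kappa(\Lambda)$.
\item[(b)] For every $\rho>1/\kappa(\Lambda)$ there is an instance with $\rho_w\le\rho$ on which no controllers having linear internal models with frequencies in $\Lambda$ possess even one balanced solution.
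\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition (i) of Theorem \ref{th1} holds by Lemma \ref{l3}, and (ii) holds because $\rho_w<1$.

(b) Suppose there is no such instance. By Lemma \ref{l4}, $\cA_\Lambda$ carries $\rho$. Let $\mu$ be given by Lemma \ref{l6}. For $\alpha\in\Gamma\setminus\Lambda$ we have $h(\cos\alpha t)=0$, so $\hat\mu(\alpha)=0$ by (\ref{mu}). Hence $\mu$ has a density $\rho K$ with $K\in\cE_\Lambda$ and $\hat K=1$ on $\Omega$. It follows that $\rho\,\kappa(\Lambda)\le\rho\,\cM|K|\le1$, a contradiction.
\end{proof}

\begin{corollary}\label{c1}
For linear internal models that contain only the frequencies of the exosystem, as in \cite{DP}, the largest load that can be guaranteed on all networks is
\[
\Big(\cM\Big|\sum_{\omega\in\Omega}e^{i\omega t}\Big|\Big)^{-1}.
\]
It equals $\pi/4$ for $\Omega=\{\pm\omega\}$. It is asymptotic to $\pi^2/(4\log N)$ for $\Omega=\{0,\pm\omega,\dots,\pm N\omega\}$ as $N\to\infty$. It is asymptotic to $\frac12\sqrt{\pi/r}$ for $\Omega=\{\pm\omega_1,\dots,\pm\omega_r\}$, with the $\omega_j$ rationally independent, as $r\to\infty$.
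\end{corollary}

\begin{proof}
For $\Lambda=\Omega$ there is only one admissible $K$ in (\ref{kappa}). In the first case $\cM|2\cos\omega t|=4/\pi$. In the second, $\cM|K|$ is the Lebesgue constant, which is asymptotic to $(4/\pi^2)\log N$. In the third, $K$ is a sum of $r$ independent, identically distributed variables $2\cos\theta_j$ of mean zero and variance two. The central limit theorem and uniform integrability give $\cM|K|\sim2\sqrt{r/\pi}$.
\end{proof}

We now let the frequencies be chosen freely and ask how many are needed.

\begin{theorem}\label{th3}
Let $S\ne0$ be skew symmetric, let $r$ be the rational rank of $\Omega$, and let $0<\rho<1$.
\begin{itemize}
\item[(a)] There is a set $\Lambda$, depending only on $\Omega$ and $\rho$, with
\[
|\Lambda|\le C_\Omega\,(1-\rho^2)^{-r/2},
\]
such that the controllers (\ref{ctrl}) with $\Lambda_k=\Lambda$ solve the problem for every instance with $\rho_w\le\rho$. The constant $C_\Omega$ depends only on $\Omega$. If $\Omega=\{\pm\omega_1,\dots,\pm\omega_r\}$, one can take $C_\Omega=(2\pi)^r$.
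\item[(b)] Suppose that every instance with $\rho_w\le\rho$ admits controllers which have linear internal models of order $\nu$ and a balanced solution. The frequencies may depend on the edge and on the instance. Then
\[
\nu\ge\tfrac16\,(1-\rho^2)^{-r/2}.
\]
\item[(c)] Fix a nonlinear internal model of order $\nu$ and constant $L$. Suppose that every instance with $\rho_w\le\rho$ admits controllers which are based on it and have a balanced solution. Then, with an absolute constant $c_*>0$,
\[
\nu\log(2+L)\ge c_*\,(1-\rho^2)^{-r/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The Fej\'er--Korovkin kernel $k_N$ is the multiple of $\big|\sum_{j=0}^N\sin\frac{(j+1)\pi}{N+2}\,e^{ij\theta}\big|^2$ that has mean one. It is even and nonnegative, has degree $N$, and satisfies $\hat k_N(1)=\cos\frac{\pi}{N+2}$. Let
\[
K_0(t)=\prod_{j=1}^rk_N(\beta_jt),\qquad \Lambda=\Big\{\sum_jn_j\beta_j:\ n_j\in\Z,\ |n_j|\le N\Big\}.
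\]
Then $\cM|K_0|=1$ and $|\Lambda|=(2N+1)^r$. By Theorem \ref{th2}, it suffices to choose $N$ so that $\Lambda\supseteq\Omega$ and $\kappa(\Lambda)\le1/\rho$.

If $\Omega=\{\pm\omega_1,\dots,\pm\omega_r\}$, take $\beta_j=\omega_j$ and $N+2=\lceil\pi/\arccos\rho\rceil\ge3$. The kernel $K_0/\cos\frac{\pi}{N+2}$ shows that $\kappa(\Lambda)\le1/\rho$. Moreover $2N+1\le2\pi/\arccos\rho\le2\pi(1-\rho^2)^{-1/2}$.

In general, let $N$ be large enough that $\Omega\subseteq\Lambda$. For $\omega=\sum_jn_j\beta_j$, the inequality $1-\cos n\theta\le n^2(1-\cos\theta)$ gives
\[
0\le1-\hat K_0(\omega)\le\sum_j\big(1-\hat k_N(n_j)\big)\le\Big(1-\cos\frac{\pi}{N+2}\Big)\sum_jn_j^2 .
\]
The kernel $K_0+\sum_{\omega\in\Omega}(1-\hat K_0(\omega))e^{i\omega t}$ then shows that $\kappa(\Lambda)\le1+C/N^2$, where $C$ depends only on $\Omega$ and the chosen basis. This is at most $1/\rho$ as soon as $N^2\ge2C/(1-\rho^2)$.

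\smallskip
(b), (c) By Lemma \ref{l4}, the load $\rho$ is carried by $\cA=\cA_\nu$ in case (b) and by $\cA=\{y_\xi\}$ in case (c). Let $\mu$ be given by Lemma \ref{l6}. We show that $\mu$ has a square integrable density, and we bound its norm from both sides.

Let $F\subset\Gamma$ be finite. Let $e_1,\dots,e_D$ be the orthonormal basis of $\cE_F$ formed by $\sqrt2\cos\alpha t$ and $\sqrt2\sin\alpha t$ for positive $\alpha\in F$, and by $1$ if $0\in F$. Put $u_\sigma=\sum_j\sigma_je_j$, with independent uniform signs $\sigma_j$. At every point of $\T^r$ we have $\sum_j(\mu*e_j)^2=\sum_{\alpha\in F}|\hat\mu(\alpha)|^2$. Khintchine's inequality $\mathbb E|\sum_j\sigma_ja_j|\ge(\frac12\sum_ja_j^2)^{1/2}$ \cite{Sz} and (\ref{mu}) yield
\begin{equation}\label{khin}
\Big(\frac12\sum_{\alpha\in F}|\hat\mu(\alpha)|^2\Big)^{1/2}\le\mathbb E\,\|\mu*u_\sigma\|_{L^1}\le\mathbb E\,h(u_\sigma)=\mathbb E\,\sup_{a\in\mathcal Y}\sigma^Ta ,
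\end{equation}
where $\mathcal Y=\{\pm(\langle y,e_j\rangle)_{j=1}^D:y\in\cA\}$. By Bessel's inequality, $\mathcal Y$ lies in the unit ball of $\R^D$.

In case (b), each vector of $\mathcal Y$ has at most $\nu$ nonzero entries. The right-hand side of (\ref{khin}) is then at most $\Theta:=\sqrt\nu$.

In case (c), the map $\xi\mapsto(\langle y_\xi,e_j\rangle)_j$ is $L$-Lipschitz on $Z$, by (\ref{lip}) and Bessel's inequality. The least number $\mathcal C(\varepsilon)$ of balls of radius $\varepsilon$ needed to cover $\mathcal Y$ is therefore at most $2(1+2L/\varepsilon)^\nu$. Dudley's inequality \cite[Theorem 8.1.3]{Ve} bounds the right-hand side of (\ref{khin}) by an absolute constant times $\int_0^2\sqrt{\log\mathcal C(\varepsilon)}\,d\varepsilon$. Hence it is at most $\Theta:=C_1\sqrt{\nu\log(2+L)}$, where $C_1\ge2$ is absolute.

In both cases $\Theta\ge1$, and $\Theta$ does not depend on $F$. Thus $\mu$ has a density $K\in L^2(\T^r)$ with $\int K^2\le2\Theta^2$ and $\int|K|\le1$. The function $q=|K|+1-\int|K|$ is a probability density, and
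\begin{equation}\label{q2}
\int q^2=\int K^2+1-\Big(\int|K|\Big)^2\le3\Theta^2 .
\end{equation}

For the opposite bound, choose rationally independent $\omega_1,\dots,\omega_r\in\Omega$. On $\T^r$, the functions $e^{i\omega_jt}$ become characters $e^{i\vartheta_j}$. The angles $\vartheta_j$ are independent and uniform, because they are obtained from $\theta$ through a nonsingular integer matrix. Let
\[
X=\frac1r\sum_{j=1}^r\cos\vartheta_j,\qquad J=(1-\rho|X|)^{-r}.
\]
By (\ref{mu}), $\int KX=\rho$, so $\int q|X|\ge\rho$. Since $s\mapsto-r\log(1-\rho s)$ is convex and increasing on $[0,1]$, Jensen's inequality gives
\[
\int q\log J\ge-r\log(1-\rho^2).
\]
Applied twice more, on the set where $q>0$, it gives
\[
\int q\log J=\int q\log q+\int q\log\frac Jq\le\log\int q^2+\log\int J .
\]
By the inequality of arithmetic and geometric means,
\[
J\le\prod_{j=1}^r(1-\rho\cos\vartheta_j)^{-1}+\prod_{j=1}^r(1+\rho\cos\vartheta_j)^{-1}.
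\]
Each factor has mean $(1-\rho^2)^{-1/2}$, so $\int J\le2(1-\rho^2)^{-r/2}$. Together these estimates give $\int q^2\ge\frac12(1-\rho^2)^{-r/2}$. By (\ref{q2}), $\Theta^2\ge\frac16(1-\rho^2)^{-r/2}$, which proves (b) and (c).
\end{proof}

\begin{remark}
For periodic demand $r=1$. Operating every network within a margin $\varepsilon$ of its cut capacity then takes a linear internal model of order $\varepsilon^{-1/2}$, up to constants. For $r$ rationally independent sinusoids the exosystem needs only $2r$ states, yet any fixed fraction of the capacity requires an order that is exponential in $r$.
\end{remark}

\begin{remark}{\bf (Scope of the lower bounds)}
The lower bounds concern the worst network, and the networks of Lemma \ref{l5} are large. A particular network may need far fewer frequencies, as Example \ref{ex1} shows. On a tree, the steady state flow is unique and lies in $\cE_\Omega^m$, so $\Lambda_k=\Omega$ suffices for every $\rho_w<1$. In Theorem \ref{th3}(c) the model is fixed before the instance. No bound is claimed for nonlinear internal models tailored to a known network.
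\end{remark}

\section{Conclusions}\label{sec4}

For skew symmetric exosystems, the load balancing theorem of \cite{DP} has been extended to edges of limited capacity, with the same measurements and no estimator of the exosystem state. The controllers attain the best load that linear internal models with the same frequencies can guarantee on all networks. With suitable frequencies they reach any load below one, and their order is the least possible for linear internal models up to a factor that depends only on $\Omega$. It remains open how the required order depends on the number of nodes, and how to enforce nonnegative storage levels together with the capacities.

\end{document}
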